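# SCALING LAWS FOR RESOURCE-BOUNDED MODELS WITHOUT ASSUMPTIONS ON PROTOTYPE COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent account derives scaling laws from the least loss a model can reach when it routes tasks to prototypes and pays to describe each one. Its scaling theorem assumes that prototype costs lie between two positive constants, which fails once prototypes may be chosen freely. We remove the assumption. For every distribution of tasks and every default, the frontier of this nonconvex problem agrees with that of a convex program, within a factor $1+\delta$ in loss and a factor depending only on $\delta$ in budget. We then evaluate the frontier by an explicit formula, up to a logarithm that no formula built from pairs of tasks can avoid. This gives a necessary and sufficient condition for power-law scaling, and shows that the Zipf and manifold exponents add when Zipfian tasks fill out a manifold. For factual recall, we obtain the leading constant and the behavior of every near-optimal model.

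## 1 INTRODUCTION

Language model loss decays as a power of scale (Kaplan et al., 2020; Hoffmann et al., 2022). One explanation ties the exponent to how often tasks occur (Hutter, 2021; Michaud et al., 2023), and another to the dimension of the data (Sharma & Kaplan, 2022). Anonymous (2026) places both inside one optimization problem. A model holds prototype distributions, sends tasks to them, and spends a budget of nats on routing and description. The scaling law is the least loss available at each budget.

That work's main scaling result (Prediction 1, Eq. D.1) bounds this frontier by counting prototypes. Counting works if each prototype other than the default costs between $c_->0$ and $c_+<\infty$. But a prototype costs its divergence from the default, so nearby prototypes are arbitrarily cheap. On an infinite outcome set, others are arbitrarily expensive. The result therefore describes a restricted family of models. Its bounds are also the values of a second nonconvex problem, and the same work's convexity argument (Proposition 1) is confined to a single query.

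In this paper, we determine the unrestricted frontier up to universal constants. The idea is to charge each prototype only for the extent to which it is used, which makes the problem convex. We show that any solution of the convex problem can be turned into an actual model by mixing its prototypes, although KL divergence has no triangle inequality. We then compute exponents from three properties of a task: its frequency, its cost, and its neighbors.

## 2 RELATED WORK

**Scaling laws.** The closest work is Anonymous (2026), whose model we use unchanged. Pan et al. (2025) allocate capacity across a power-law knowledge source, and Zou et al. (2026) follow a cutoff through a Zipfian tail. Brill (2024) makes each Zipfian cluster a manifold, so that one exponent or the other dominates. Boutoille & Pagès (2026) give high-resolution asymptotics for Bregman quantizers with a given number of codewords. Guo & Li (2026) and Wang et al. (2026) bound the recall of random facts under other resource measures.

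**Facility location.** Without its routing term, our convex program is the usual relaxation of facility location. For arbitrary losses, rounding it costs a logarithmic factor (Lin & Vitter, 1992). Constant factors are known for metrics and their powers (Shmoys et al., 1997; Byrka et al., 2026). We borrow filtering from Lin & Vitter, sampling with a fallback from Chudak & Shmoys (2003), and bundling from Charikar & Li (2012). Our treatment of routing follows channel simulation (Li & El Gamal, 2018). Theorem 2 adapts the radii of Mettu & Plaxton (2003), whose sum estimates the metric optimum (Bădoiu et al., 2005).

**Clustering under KL divergence.** Existing approximation algorithms lose a logarithmic factor by passing through Hellinger distance (Chaudhuri & McGregor, 2008), or keep probabilities away from zero (Ackermann et al., 2010). We know of no earlier constant bound on the relaxation's gap for unrestricted KL loss. Lemma 1 is a variant of standard comparisons between KL and Hellinger distance (Yang & Barron, 1999; Kaji, 2026; see also arXiv:2612.38154, Lemma A.10). The new step is Lemma 2, which rounds to mixtures in a way that keeps the logarithm in such comparisons bounded on average.

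## 3 MODELING SCALING LAWS WITH UNRESTRICTED PROTOTYPES

Outcomes lie in a finite or countable set $\mathcal Y$, with a default $\pi$ of full support. A task $T\sim\rho$ comes from any probability space, and task $t$ has target $P_t$. A distribution $q$ costs $c(q)=\mathrm{KL}(q\|\pi)$, and $\Delta_t=c(P_t)$ is the *content* of task $t$.

A model $Q$ has countably many prototypes $q_k$ and a router $p(k\mid t)$. Write $K$ for the routed index, $m_k=\Pr(K=k)$, and $Q_t=\sum_kp(k\mid t)q_k$. Following Anonymous (2026, Eqs. 2–3), its loss and resource cost are

$$d(Q)=\mathbb E\,\mathrm{KL}(P_T\|q_K),\qquad \ell(Q)=I(T;K)+\sum_kc(q_k).\tag{1}$$

The frontier and the tempered optimum are

$$\varepsilon(R)=\inf_{\ell(Q)\le R}d(Q),\qquad F(\lambda)=\inf_Q\,[d(Q)+\lambda\ell(Q)].$$

Let $\mathcal D_n$ be the least loss with $n$ prototypes. The earlier theorem states that, if costs are confined to $[c_-,c_+]$,

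$$\mathcal D_{1+\lfloor R/c_-\rfloor}\le\varepsilon(R)\le\mathcal D_{R/c_+-O(\log R)}.\tag{2}$$

Without that hypothesis, $\mathcal D_n$ does not even determine the exponent (§ 5). We replace it with the frontier of a relaxed cost:

$$\ell^\circ(Q)=I(T;K)+\sum_ky_k\,c(q_k),\qquad y_k=\sup_tp(k\mid t),\qquad \varepsilon^\circ(R)=\inf_{\ell^\circ(Q)\le R}d(Q).\tag{3}$$

Merging equal prototypes raises neither cost, so we may label each prototype by the distribution it equals. A model is then just a router. The loss is linear in the router, and $\ell^\circ$ is convex in it. Thus Eq. (3) is a convex program, and its local minima are global.

### 3.1 Results

Proofs appear in the indicated appendices.

**Theorem 1. The frontier of every source (App. C).** *For $0<\delta\le1$, let $\kappa_\delta=\frac3\delta\big(22+\log\frac3\delta\big)$. For all tasks, targets and defaults, and every $R\ge\kappa_\delta$,*

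$$\varepsilon^\circ(R)\;\le\;\varepsilon(R)\;\le\;(1+\delta)\,\varepsilon^\circ\!\left(\frac{R}{\kappa_\delta}-1\right).\tag{4}$$

*In particular, $\varepsilon\big(70(R+1)\big)\le2\,\varepsilon^\circ(R)$ for all $R\ge0$.*

Eq. (4) has the form of Eq. (2), with a universal constant in place of $c_+/c_-$ and a convex program in place of $\mathcal D_n$. For any regularly varying $f$, it gives $\varepsilon=\Theta(f)$ if and only if $\varepsilon^\circ=\Theta(f)$. The convex program therefore fixes logarithmic corrections as well as the exponent.

Duality expresses the result through one-query problems. For a set $A$ of tasks, let

$$V_\lambda(A)=\lambda\rho(A)\log\frac1{\rho(A)}+\inf_q\Big[\sum_{t\in A}\rho(t)\,\mathrm{KL}(P_t\|q)+\lambda c(q)\Big].$$

The minimizer is the one-query optimum for the pooled target of $A$, at temperature $\lambda/\rho(A)$.

**Corollary 1. Task prices (App. C).** *For finitely many tasks of finite content, let $\Pi(\lambda)$ be the maximum of $\sum_tv_t$ subject to $\sum_{t\in A}v_t\le V_\lambda(A)$ for all $A$. Then*

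$$\tfrac12\Pi(\lambda)-\lambda\le F(\lambda)\le70\big(\Pi(\lambda)+\lambda\big).$$

For an explicit formula, let $h(p,q)=\sum_y\big(\sqrt{p(y)}-\sqrt{q(y)}\big)^2$. Define the cost of serving task $t$ at loss $r$, and the mass of its neighbors:

$$c_t(r)=\inf\{c(q):\mathrm{KL}(P_t\|q)\le r\},\qquad M_t(r)=\rho\{s:h(P_s,P_t)\le r\}.$$

A task's *resolution* is the least loss at which its neighbors can pay for a prototype that serves it:

$$\alpha_t(\lambda)=\inf\{r\ge\lambda:\ \lambda c_t(r)<rM_t(r)\},\qquad G(\lambda)=\mathbb E\,\alpha_T(\lambda).\tag{5}$$

Call a source *polynomial* if its tasks are $t=1,2,\dots$, with $\rho(t)=O(t^{-z})$ for some $z>1$ and $\Delta_t$ bounded by a polynomial in $t$.

**Theorem 2. An explicit law (App. D).** *Let $0<\lambda\le1/2$.*

*(i) Every source satisfies $F(\lambda)\ge(G(\lambda)-\lambda)/6$.*

*(ii) With countably many tasks, $F(\lambda)\le C\,\mathbb E\big[\alpha_T(\lambda)\log(e/\rho(T))\big]$ for a universal $C$.*

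*(iii) If $\mathcal Y$ is finite or the source is polynomial, then $F(\lambda)=O\big(G(\lambda)\log\frac1\lambda\big)$. For each $\gamma>0$, as $R\to\infty$ and $\lambda\to0$,*

$$\varepsilon(R)=R^{-\gamma+o(1)}\iff G(\lambda)=\lambda^{\gamma/(1+\gamma)+o(1)}.\tag{6}$$

*(iv) The logarithm in (ii) is necessary. For large $N$, there are two sources of $N$ equally frequent tasks with the same functions $c_t$ and the same distances $h(P_s,P_t)$, such that $F(N^{-1/2})\le1$ for one and $F(N^{-1/2})\ge\frac1{20}\log N$ for the other.*

## 4 CASE 1: A LIBRARY OF RELATED TASKS

In a structured library, each new task is both rarer than its predecessors and closer to one of them. Eq. (6) accounts for the two effects together.

**Theorem 3. Exponents add (App. E).** *Let $z>1$, $a\ge0$ and $b>-1$. Suppose tasks $t=1,2,\dots$ have positive frequency and finite content, and satisfy the following.*

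- *Frequency: $\rho(t)=t^{-z+o(1)}$.*
- *Spacing: $\sup_t\min_{s\le n}h(P_s,P_t)\le n^{-a+o(1)}$ and $\min_{s<t\le n}h(P_s,P_t)\ge n^{-a-o(1)}$.*
- *Cost: $\Delta_t\le t^{b+o(1)}$, and $c_t(t^{-a-\xi})\ge t^{b-o(1)}$ for each $\xi>0$.*

*Then*

$$\varepsilon(R)=R^{-\frac{z-1+a}{1+b}+o(1)}.\tag{7}$$

At $a=0$, Eq. (7) gives the exponents of Anonymous (2026) for atomic tasks, without assuming that tasks are acquired whole or one at a time.

The cost condition holds with $b=0$ if contents are bounded and $\inf_th(P_t,\pi)>0$, because $\sqrt{c_t(r)}\ge\sqrt{h(P_t,\pi)}-\sqrt r$. The spacing condition holds with $a=2/d_T$ if the targets fill out a compact smooth $d_T$-dimensional family in farthest-point order. The exponent is then

$$(z-1)+2/d_T,$$

the sum of the two exponents that the earlier analysis obtains in separate regimes.

## 5 CASE 2: FACTUAL RECALL

Let each task be a fact with its own answer, $P_t=\delta_t$, so that $\Delta_t=\log(1/\pi(t))$. The model answers correctly with probability $Q_t(t)$.

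**Theorem 4. Exact law and behavior (App. F).** *Let $\rho(t)=t^{-z}/\zeta(z)$ with $z>1$, and let $\Delta_t$ be nondecreasing and regularly varying with index $b\ge0$. Choose integers $n=n(R)$ with $n\Delta_n\sim\frac{(1+b)(z-1)}{z+b}R$. Then, as $R\to\infty$,*

$$\varepsilon(R)\sim\frac{z+b}{(z-1)^2\,\zeta(z)}\;n^{1-z}.\tag{8}$$

*Uniformly over models with $\ell(Q)\le R$,*

$$d(Q)-\varepsilon(R)\ge\tfrac12\sum_t\rho(t)\big(Q_t(t)-g_t\big)^2-o(\varepsilon(R)),\qquad g_t=\min\Big\{1,\frac{\rho(t)/\Delta_t}{\rho(n)/\Delta_n}\Big\}.\tag{9}$$

This has three consequences.

*Default.* Changing $\pi$ changes the exponent $(z-1)/(1+b)$ and leaves $\mathcal D_n$ fixed. No law stated through $\mathcal D_n$ alone can therefore be general.

*Hedging.* Storing the most frequent facts exactly and sending the rest to $\pi$ affords only $O(n)$ facts. Its loss is $\Omega(\Delta_nn^{1-z})$, which exceeds the frontier by an unbounded factor.

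*Behavior.* Every model with loss $(1+o(1))\varepsilon(R)$ follows the recall curve $g_t$, in the sense of Eq. (9). Past rank $n$, recall declines gradually, in proportion to frequency per nat of content. This is a many-task counterpart of the one-query stability bound of Anonymous (2026, Eq. A.3).

## 6 CONCLUSION

Scaling laws for the prototype model need no bounds on prototype costs. A convex program gives the frontier up to universal constants, and an average over tasks gives its exponent on finite alphabets and for polynomial sources.

Theorem 1 does not give leading constants, and we have not optimized $\kappa_\delta$. It is also not an efficient algorithm: the program in Corollary 1 has exponentially many constraints, and KL clustering is computationally hard (Cicalese & Laber, 2018). All of our results concern the optimization problem. How closely trained networks follow it remains an empirical question.

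## 7 AI USE STATEMENT

An AI system derived these results and wrote this paper. The proofs have not been independently refereed.

## A TWO INEQUALITIES

Setting: § 3. Throughout, we use that $\sqrt h$ is a metric, that $h\le\min\{2,\mathrm{KL}\}$, and that $h$ and KL are jointly convex. We discard null sets of tasks and prototypes of mass zero. Write $\phi(p,q)=p\log(p/q)-p+q\ge0$, so that KL is the sum of $\phi$ over outcomes.

**Lemma 1 (mixing).** *Let $P,q,u,v$ be distributions with $q\ge u/2$ and $q\ge\theta v$ pointwise, where $0<\theta\le1$. Then*

$$\mathrm{KL}(P\|q)\le\mathrm{KL}(P\|v)+15\,h(P,q)+4\,h(P,u)\log(1/\theta).$$

*Proof.* Fix an outcome, and write $p,q,u,v$ for its four probabilities. If $q\ge p/8$, then $\log x\le x-1$ gives

$$\phi(p,q)\le(p-q)^2/q\le(1+\sqrt8)^2(\sqrt p-\sqrt q)^2\le15(\sqrt p-\sqrt q)^2.$$

If $q<p/8$, then $u<p/4$, so $p\le4(\sqrt p-\sqrt u)^2$. Also $q\le(\sqrt p-\sqrt q)^2$. Substitute both into

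$$\phi(p,q)\le\phi(p,v)+p\log(1/\theta)+q.$$

Summing over outcomes gives the claim. □

For disjoint outcome sets $E_t$, one per task, every model satisfies

$$\ell(Q)\ge\sum_t\phi\big(Q_t(E_t),\pi(E_t)\big).\tag{A.1}$$

Indeed, the log-sum inequality gives $\sum_kc(q_k)\ge\sum_{k,t}\phi(q_k(E_t),\pi(E_t))$. Multiply the $(k,t)$ term by $p(k\mid t)\le1$, and apply convexity to the sum over $k$.

## B ROUNDING TO MIXTURES

Setting: a pseudometric space $X$ with a nonatomic $\sigma$-finite measure $\mu$, and a number $\eta>0$.

**Lemma 2 (rounding).** *There is a random countable family $\mathcal N$ of probability measures on $X$ with $\mathbb E\sum_{\nu\in\mathcal N}\nu\le2\mu$ and the following property. For each measurable $B$ of finite diameter with $\mu(B)\ge3$, one can almost surely select $\nu_B\in\mathcal N$ so that:*

*(a) $\nu_B$ is carried by a set that meets $B$ and has diameter at most $6\operatorname{diam}B+3\eta$;*

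*(b) $\mathbb E\log\big(1/\nu_B(B)\big)\le2$.*

*Proof.* Put $\beta_j=2^j\eta$.

*Blocks.* At stage $j=0,1,\dots$, choose a maximal family of disjoint sets of measure 1 and diameter at most $\beta_j$, disjoint from those of earlier stages. Call these sets blocks. There are countably many, by $\sigma$-finiteness.

*Bundles.* For each level $n\ge1$ separately, group the blocks as follows. At stage $j=0,1,\dots$, choose a maximal family of disjoint groups of $2^n$ blocks not yet grouped at this level, such that each group's union has diameter at most $3\beta_j$. Call these groups bundles.

*The family.* For each block, put the restriction of $\mu$ to it in $\mathcal N$. For each bundle, draw one point from each of its blocks according to $\mu$, and put the uniform measure on these $2^n$ points in $\mathcal N$. All draws are independent. A block lies in at most one bundle per level, so

$$\mathbb E\sum_\nu\nu\le\Big(1+\sum_{n\ge1}2^{-n}\Big)\mu=2\mu.$$

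*Near blocks.* Fix $B$, and let $j$ be least with $\beta_j\ge\operatorname{diam}B$. Then $\beta_j\le2\operatorname{diam}B+\eta$. Call a block near if it meets $B$ and was formed by stage $j$.

The part of $B$ outside the near blocks has measure less than 1. Otherwise it would contain a set of measure exactly 1, contradicting maximality at stage $j$. So the near blocks hold at least 2 of the measure of $B$.

The union of all near blocks has diameter at most $3\beta_j$. By maximality again, at level $n$ fewer than $2^n$ near blocks remain ungrouped after stage $j$.

*One level.* Say that level $n$ succeeds if $\nu(B)\ge2^{-n}$ for the measure $\nu$ of a near block, or of a level-$n$ bundle formed by stage $j$. Any such $\nu$ satisfies (a).

If the ungrouped near blocks hold at least 1 of the measure of $B$, one of them holds at least $2^{-n}$, and the level succeeds surely. Otherwise the grouped near blocks $Z$ hold at least 1. Their draws all miss $B$ with probability $\prod_Z(1-\mu(Z\cap B))\le1/e$, and a single hit makes the level succeed.

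*All levels.* Levels are independent, so the first successful level $n^*$ has $\mathbb En^*\le(1-1/e)^{-1}$. Take $\nu_B$ from that level. Then $\mathbb E\log(1/\nu_B(B))\le\mathbb En^*\log2<2$. □

## C PROOF OF THEOREM 1

Setting: Eqs. (1) and (3). The lower bound follows from $\ell^\circ\le\ell$. For the upper bound, fix $\eta>0$ and a model $Q$ with finite $d(Q)$ and $\ell^\circ(Q)$. We construct $Q'$ with

$$d(Q')\le(1+\delta)\,d(Q)+\eta^2,\qquad\ell(Q')\le\kappa_\delta\big(\ell^\circ(Q)+1\big).\tag{C.1}$$

Taking infima over $Q$ and $\eta$ then proves the theorem, since $\kappa_1<70$.

*Routers as sets.* Let $X=\{(k,\tau):0<\tau\le y_k\}$, and let $\mu$ be counting measure times Lebesgue measure. For $x=(k,\tau)$, write $q_x=q_k$. Give $X$ the pseudometric $\sqrt{h(q_x,q_{x'})}$. Task $t$ corresponds to the set

$$S_t=\{(k,\tau)\in X:\tau\le p(k\mid t)\},\qquad\mu(S_t)=1.$$

Define $w(k,\tau)=(1+\tau/m_k)^{-2}\le1$, which satisfies $\int w\,d\mu\le\sum_km_k=1$. Put

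$$r_t=\int_{S_t}\mathrm{KL}(P_t\|q_x)\,d\mu,\qquad i_t=\int_{S_t}\log\frac1w\,d\mu.$$

Then $\mathbb Er_T=d(Q)$. Since $\mathbb E[m_K/p(K\mid T)]\le1$, Jensen's inequality gives

$$\mathbb Ei_T\le2\,\mathbb E\log\Big(1+\frac{p(K\mid T)}{m_K}\Big)=2I(T;K)+2\,\mathbb E\log\Big(1+\frac{m_K}{p(K\mid T)}\Big)\le2I(T;K)+2\log2.\tag{C.2}$$

*A fallback for each task.* Let $B_t$ consist of the $x\in S_t$ with $\mathrm{KL}(P_t\|q_x)\le4r_t$ and $\log(1/w(x))\le4i_t$. Markov's inequality gives $\mu(B_t)\ge1/2$. Every $q_x$ with $x\in B_t$ lies within distance $2\sqrt{r_t}$ of $P_t$, so $\operatorname{diam}B_t\le4\sqrt{r_t}$.

Apply Lemma 2 to $6\mu$. Write $\nu_t=\nu_{B_t}$, breaking ties by a fixed enumeration, and $\theta_t=\nu_t(B_t)$. A probability measure $\nu$ on $X$ defines the prototype $q_\nu=\int q_x\,d\nu$. By part (a) and convexity,

$$h(P_t,q_{\nu_t})\le(26\sqrt{r_t}+3\eta)^2\le685(r_t+\eta^2).$$

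Let $v$ be the prototype defined by $\nu_t$ conditioned on $B_t$. Then $q_{\nu_t}\ge\theta_tv$ and $\mathrm{KL}(P_t\|v)\le4r_t$. Lemma 1 with $u=q=q_{\nu_t}$, followed by part (b), gives

$$\mathbb E\,\mathrm{KL}(P_t\|q_{\nu_t})\le4r_t+(15+8)\cdot685\,(r_t+\eta^2)\le e^{10}(r_t+\eta^2).\tag{C.3}$$

*The model.* Let $L=10+\log(3/\delta)$. Draw an independent Poisson process on $X$ with intensity $L\mu$, and add the point mass at each of its points to $\mathcal N$. The enlarged family satisfies

$$\mathbb E\sum_\nu\nu\le(L+12)\mu.\tag{C.4}$$

The prototypes of $Q'$ are the $q_\nu$. Route task $t$ uniformly among the Poisson points in $S_t$. If there are none, route it to $\nu_t$.

*Loss.* The fallback is used with probability $e^{-L}$, independently of $\nu_t$. Otherwise the selected point has law $\mu|_{S_t}$. By Eq. (C.3),

$$\mathbb E\,d(Q')\le d(Q)+\tfrac\delta3\big(d(Q)+\eta^2\big).$$

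*Description.* By convexity of $c$ and Eq. (C.4),

$$\mathbb E\sum_\nu c(q_\nu)\le(L+12)\sum_ky_kc(q_k).$$

*Routing.* Give $\nu$ the weight $w_\nu=\int w\,d\nu$. The total weight $W$ has mean at most $L+12$. In each realization, Gibbs' inequality bounds the entropy of the new index $K'$ by the average of $\log(W/w_{K'})$.

For task $t$, a selected Poisson point has expected $\log(1/w)$ equal to $i_t$. The fallback has $w_{\nu_t}\ge\theta_te^{-4i_t}$, so its expected $\log(1/w_{\nu_t})$ is at most $4i_t+2$. Jensen's inequality and Eq. (C.2) give

$$\mathbb E\,I(T;K')\le\log(L+12)+4\,\mathbb Ei_T+2\le8I(T;K)+\log(L+12)+8\log2+2.$$

The last three terms sum to less than $L+12$. Hence $\mathbb E\,\ell(Q')\le(L+12)(\ell^\circ(Q)+1)$.

*Combining.* We have $\kappa_\delta=3(L+12)/\delta$. By Markov's inequality, the cost bound in Eq. (C.1) holds with probability at least $1-\delta/3$. Conditional on this event, the expected loss is at most

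$$\frac{(1+\delta/3)\,d(Q)+\delta\eta^2/3}{1-\delta/3}\le(1+\delta)\,d(Q)+\eta^2.$$

Some realization therefore satisfies both bounds. □

*Proof of Corollary 1.* Linear programming duality gives weights $y_A\ge0$ with $\sum_{A\ni t}y_A=1$ for each $t$ and $\sum_Ay_AV_\lambda(A)=\Pi(\lambda)$. Route $t$ to each $A\ni t$ with probability $y_A$. This router has information $\sum_Ay_A\rho(A)\log(1/\rho(A))$. With nearly minimizing prototypes, $d+\lambda\ell^\circ$ is therefore arbitrarily close to $\Pi(\lambda)$. Eq. (C.1) at $\delta=1$ gives the upper bound.

Conversely, take any model with finite objective, and put $A_x=\{t:x\in S_t\}$. For feasible $v$,

$$\sum_tv_t=\int\sum_{t\in A_x}v_t\,d\mu\le d(Q)+\lambda\sum_ky_kc(q_k)+\lambda\int\rho(A_x)\log\frac1{\rho(A_x)}\,d\mu.$$

The function $x\mapsto\rho(A_x)$ is a probability density for $\mu$. By Gibbs' inequality, the last integral is at most $\int\rho(A_x)\log(1/w)\,d\mu=\mathbb Ei_T$. Eq. (C.2) then gives $\Pi(\lambda)\le2F(\lambda)+2\lambda$. □

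## D PROOF OF THEOREM 2

Setting: Eq. (5). Call $r\ge\lambda$ *affordable* for $t$ if $\lambda c_t(r)<rM_t(r)$. Since $c_t$ is nonincreasing and $M_t$ is nondecreasing, every $r>\alpha_t$ is affordable.

*Part (i).* Take a model with finite objective. Let $e_{tk}=\mathrm{KL}(P_t\|q_k)$ and $\bar e_k=\mathbb E[e_{Tk}\mid K=k]$. By Markov's inequality given $K=k$, the tasks $s$ with $e_{sk}\le2\bar e_k$ have mass at least $m_k/2$. Each of them has $h(P_s,P_t)\le2e_{tk}+4\bar e_k$. Moreover, $c_t(r)\le c(q_k)$ for $r\ge e_{tk}$. Therefore

$$\alpha_t\le\lambda+2e_{tk}+4\bar e_k+2\lambda c(q_k)/m_k.$$

Averaging over $(T,K)$ gives $G\le\lambda+6d(Q)+2\lambda\ell(Q)$.

*Cells for the upper bounds.* Assume $G<\infty$. Let $r_t$ be the least number $4^j\lambda$, with $j\ge1$, that exceeds $\alpha_t$. Then $r_t\le4\alpha_t$. Write $\bar r=\mathbb Er_T$ and $\sigma(s,t)=\sqrt{h(P_s,P_t)}$. Choose $u_t$ with

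$$\mathrm{KL}(P_t\|u_t)\le r_t,\qquad\lambda c(u_t)<r_tM_t(r_t).$$

For $r=4\lambda,16\lambda,\dots$ in turn, select a maximal set of tasks with $r_t=r$ that are more than $2\sqrt r$ from one another and from all tasks selected earlier. Call the selected tasks centers.

The balls $N_i=\{s:\sigma(s,i)\le\sqrt{r_i}\}$ around centers are disjoint and have positive mass, so there are countably many centers. By maximality, each task $t$ has a center $i$ with $r_i\le r_t$ and $\sigma(t,i)\le2\sqrt{r_t}$. Assign $t$ to the cell $A_i$ of the first such center. Then

$$h(P_t,u_i)\le9r_t,\qquad h(u_t,u_i)\le16r_t\qquad(t\in A_i).\tag{D.1}$$

Every $s\in N_i$ has $r_s\ge r_i$. Otherwise $r_s\le r_i/4$, so the center of $s$ was selected before $i$ and lies within $\sqrt{r_i}+2\sqrt{r_s}\le2\sqrt{r_i}$ of it, a contradiction. Consequently,

$$\lambda\sum_ic(u_i)\le\sum_ir_i\,\rho(N_i)\le\bar r.\tag{D.2}$$

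*Part (ii).* Serve cell $A_i$ with

$$q_i=\Big(1-\frac{\rho(A_i)}2\Big)u_i+\frac12\sum_{s\in A_i}\rho(s)\,u_s.$$

Convexity, Eq. (D.2) and $\lambda c(u_s)\le r_s$ give $\lambda\sum_ic(q_i)\le\frac32\bar r$. Convexity and Eq. (D.1) give $h(q_i,u_i)\le8\bar r$, so $h(P_t,q_i)\le18r_t+16\bar r$ on $A_i$. Lemma 1 with $u=u_i$, $v=u_t$ and $\theta=\rho(t)/2$ yields

$$\mathrm{KL}(P_t\|q_i)\le r_t+15(18r_t+16\bar r)+36\,r_t\log\frac2{\rho(t)}.$$

Routing adds at most $\lambda H(T)\le\mathbb E[\alpha_T\log(1/\rho(T))]$. Averaging the loss and adding the two costs proves (ii).

*Part (iii), finite outcomes.* Serve $A_i$ with $q_i=(1-\lambda)u_i+\lambda\pi$, which costs at most $c(u_i)$. For $t\in A_i$ we have $h(q_i,u_i)\le2\lambda\le r_t$, so $h(P_t,q_i)\le16r_t$. Lemma 1 with $u=u_i$, $v=P_t$ and $\theta=\lambda\min_y\pi(y)$ bounds the task's loss by $O(r_t\log\frac1\lambda)$.

The unit vectors $\sqrt{P_i}$ are more than $4\sqrt\lambda$ apart. By volume, there are at most $(1+\lambda^{-1/2})^{|\mathcal Y|}$ of them. Routing therefore adds $O(\lambda\log\frac1\lambda)$, and $\lambda\le G$. With Eq. (D.2), this gives the bound on $F$.

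*Part (iii), polynomial sources.* The prototype $(P_t+\Delta_t\pi)/(1+\Delta_t)$ costs at most 1 and has loss at most $\log(1+\Delta_t)$. Since $M_t(2)=1$, we get $\alpha_t\le2+\log(1+\Delta_t)=O(\log(et))$.

Choose $\beta>0$ with $z(1-2\beta)>1$, and use $\log(e/\rho)=O(\rho^{-\beta})$. In (ii), the tasks with $\rho(t)<\lambda^{1/\beta}$ contribute

$$O\Big(\lambda\sum_t\rho(t)^{1-2\beta}\log(et)\Big)=O(\lambda).$$

The remaining tasks contribute $O(G\log\frac1\lambda)$.

*Part (iii), exponents.* As $\gamma/(1+\gamma)<1$, the bounds above show that the right side of Eq. (6) is equivalent to $F(\lambda)=\lambda^{\gamma/(1+\gamma)+o(1)}$. For every $R$,

$$\min\{\varepsilon(R),\lambda R\}\le F(\lambda)\le\varepsilon(R)+\lambda R.$$

Taking $R=\lambda^{-1/(1+\gamma)}$ proves the forward implication.

For the converse, fix a small $\xi>0$. At $\lambda=R^{-(1+\gamma)(1+\xi)}$, we get $\varepsilon(R)\ge F(\lambda)-\lambda R=R^{-\gamma(1+\xi)+o(1)}$. At $\lambda=R^{-(1+\gamma)(1-\xi)}$, a model with objective at most $2F(\lambda)$ has $\ell\le R^{1-\xi+o(1)}\le R$ and $d\le R^{-\gamma(1-\xi)+o(1)}$. Let $\xi\to0$.

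*Part (iv).* Let $\pi$ be uniform on $(N+1)2^{N-1}$ outcomes, and let $\lambda=N^{-1/2}$. In both sources, each target is uniform on $2^{N-1}$ outcomes, and any two supports share half their elements. The functions $c_t$ and the pairwise distances therefore agree.

In the first source, the supports are the sets $\{x:x_t=1\}$ in a copy of $\{0,1\}^N$. A single prototype, uniform on the cube, gives $F\le\log2+\lambda\log N\le1$ for large $N$.

In the second, the support of task $t$ is the union of a common core and a private set $E_t$ of the same size. Put $x_t=Q_t(E_t)$. By convexity and data processing, task $t$ has loss at least $\frac12\log(1/x_t)-\log2$. If at least half the tasks have $x_t\le N^{-1/4}$, then $d\ge\frac1{16}\log N-\frac12\log2$. Otherwise, since $\pi(E_t)\le1/N$, at least half have $\phi(x_t,\pi(E_t))\ge N^{-1/4}$. Eq. (A.1) then gives $\lambda\ell\ge N^{1/4}/2$. In either case the objective is at least $\frac1{20}\log N$ for large $N$. □

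## E PROOF OF THEOREM 3

Setting: § 4, with $n=\lceil\lambda^{-1/(z+a+b)}\rceil$. The source is polynomial, so by Eq. (6) it suffices to show that $G(\lambda)=n^{1-z-a+o(1)}$.

*Frequent tasks.* Using $P_t$ as its own prototype gives $\alpha_t\le\lambda+\lambda\Delta_t/\rho(t)$. Tasks $t\le n$ thus contribute at most

$$\lambda+\lambda\sum_{t\le n}\Delta_t\le n^{1-z-a+o(1)}.$$

*Rare tasks.* For $t>n$, choose $s\le n$ with $h(P_s,P_t)\le n^{-a+o(1)}$. Let $q=(1-\theta)P_s+\theta P_t$, where $\theta=1/(t(1+\Delta_t))\le1/2$. Then $c(q)\le\Delta_s+1/n$. Lemma 1 with $u=P_s$ and $v=P_t$ gives

$$\mathrm{KL}(P_t\|q)\le\big(15+4\log(1/\theta)\big)\,h(P_s,P_t)\le n^{-a+o(1)}\log t.$$

For any $r$ above this bound, $M_t(r)\ge\rho(s)$. Since $z+b>z-1>0$, we also have

$$\lambda c(q)/\rho(s)\le\lambda n^{z+b+o(1)}=n^{-a+o(1)}.$$

Hence $\alpha_t\le n^{-a+o(1)}\log t$, uniformly in $t>n$. These tasks contribute at most $n^{1-z-a+o(1)}$.

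*Lower bound.* Fix $\xi>0$ and let $r=(2n)^{-a-\xi}$. For large $n$, the spacing condition makes the sets $\{s:h(P_s,P_t)\le r\}$, for $t\le2n$, disjoint. Those with $n<t\le2n$ contain only tasks of rank above $n$, whose total mass is $n^{1-z+o(1)}$. At least $n/2$ of these $t$ therefore have $M_t(r)\le n^{-z+o(1)}$. For them,

$$\lambda c_t(r)\ge\lambda c_t(t^{-a-\xi})\ge n^{-z-a-o(1)}>rM_t(r),$$

so $\alpha_t\ge r$. This gives $G\ge n^{1-z-a-\xi-o(1)}$. Let $\xi\to0$. □

## F PROOF OF THEOREM 4

Setting: § 5. Because $\pi(t)$ is nonincreasing, $\Delta_n\ge\log n\to\infty$. We use three standard facts about regular variation (Bingham et al., 1987, § 1.5):

- $\Delta_{\lceil xn\rceil}/\Delta_n\to x^b$ for each $x>0$.
- $\Delta_t/\Delta_n\le2(t/n)^{b+1}$ for $t\ge n$ and large $n$ (Potter).
- $\sum_{t\le n}\Delta_t\sim n\Delta_n/(1+b)$ (Karamata).

Note that $g_t=1$ for $t\le n$. These facts and dominated convergence give

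$$S_n:=\sum_tg_t\Delta_t\sim n\Delta_n\Big(\frac1{1+b}+\frac1{z-1}\Big)\sim R,$$

$$d_n:=\sum_t\rho(t)\log\frac1{g_t}\sim n\rho(n)\int_1^\infty(z+b)\,x^{-z}\log x\,dx=\frac{z+b}{(z-1)^2}\,n\rho(n).$$

*Upper bound.* Give task $t$ its own prototype $g_t\delta_t+(1-g_t)\pi$. The loss is at most $d_n$. By convexity, the cost is at most $S_n+H(T)$, where $H(T)<\infty$. Using $\lfloor(1-\xi)n\rfloor$ in place of $n$ brings the cost below $R$ for large $R$. Letting $\xi\to0$ gives $\varepsilon(R)\le(1+o(1))d_n$.

*Lower bound.* Take any model with $\ell(Q)\le R$ and finite loss, and put $x_t=Q_t(t)$. By Jensen's inequality, $d(Q)\ge\sum_t\rho(t)\log(1/x_t)$. On $[0,1]$ we have $\phi(x,\pi(t))\ge x\Delta_t-1$. For any fixed integer $J\ge2$, Eq. (A.1) therefore gives

$$\sum_{t\le Jn}x_t\Delta_t\le R+Jn.$$

Set $\lambda=\rho(n)/\Delta_n$ and $f_t(x)=\rho(t)\log(1/x)+\lambda\Delta_tx$. On $(0,1]$, this function has minimizer $g_t$ and second derivative at least $\rho(t)$. Thus

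$$d(Q)+\lambda(R+Jn)\ge\sum_{t\le Jn}f_t(x_t)\ge\sum_{t\le Jn}\Big[f_t(g_t)+\tfrac12\rho(t)(x_t-g_t)^2\Big].\tag{F.1}$$

For $t>Jn$, the bracket is at most $\rho(t)\big(\log(1/g_t)+\frac32\big)$. By Potter's bound, extending the last sum to all $t$ adds $O(J^{1-z}\log J)\,n\rho(n)$.

Finally, $\sum_tf_t(g_t)=d_n+\lambda S_n$, and both $\lambda(S_n-R)$ and $\lambda Jn$ are $o(n\rho(n))$. None of these errors depends on $Q$. Letting $R\to\infty$ and then $J\to\infty$ in Eq. (F.1) gives

$$d(Q)\ge d_n+\tfrac12\sum_t\rho(t)(x_t-g_t)^2-o(d_n),$$

uniformly over models within budget. Together with the upper bound, this proves Eqs. (8) and (9). □
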